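# Envy-Free Partial Allocations of Indivisible Goods: A Dichotomy for All Finite Sets of Utility Values

Claude

*Autonomous unpublished manuscript*

## Abstract

When indivisible goods may stay unallocated, a basic question is whether anything can be handed out without causing envy. For additive utilities, Bredereck, Kaczmarczyk, Luo, and Sun proved that this question is tractable for the values $\{0,1\}$ and NP-hard for all values $\{0,v,u\}$ with $0<v<u$. They left the values $\{1,2\}$ open. We determine the complexity for every fixed finite set of non-negative integer values, under all four of their efficiency measures with threshold one. With two positive values, the problem is NP-complete if their ratio is an integer of at least three, and it is polynomial-time solvable otherwise, in particular for $\{1,2\}$. With three or more values, explicit linear inequalities separate the polynomial-time cases from the NP-complete ones, and tractable value sets exist in every cardinality. For three of the four measures, we extend the classification to every fixed threshold. In particular, deciding whether every agent can get at least two goods without envy is NP-complete for binary utilities, which answers a second open question of the same authors.

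## 1 Introduction

An allocation of indivisible resources is envy-free if nobody prefers another agent's bundle to their own. The empty allocation has this property, so envy-freeness is of interest only together with an efficiency requirement. Standard requirements, such as completeness or Pareto-efficiency, make the existence question NP-hard even for binary utilities [3, 4, 9].

Bredereck et al. [5] therefore proposed weaker requirements: a lower bound $t$ on the utilitarian welfare, the egalitarian welfare, the number of allocated resources, or the size of the smallest bundle. For $t=1$ and binary utilities, they solved all four problems in polynomial time. Their main hardness theorem says that all four become NP-hard once the values $0<v<u$ are available.

These results concern value sets that contain zero. When every resource has some use to everybody, different effects appear. Suppose that three employees agree that each of two new laptops is worth $2$ and each of two old laptops is worth $1$. Giving one laptop to each employee always causes envy. Giving both old laptops to the same employee avoids it. If a new laptop is worth $2.5$, then only the empty allocation is envy-free. So the arithmetic of the values matters, and we ask: for exactly which sets of values can a non-trivial envy-free allocation be found efficiently?

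### 1.1 Related Work

The closest work is that of Bredereck et al. [5], whose model we use. They ask whether the problem with values $\{1,2\}$ and $t=1$ is NP-hard, and they show that bundles of at most two resources suffice in that case. They also ask whether the smallest-bundle variant with binary utilities is fixed-parameter tractable (FPT) in $t$. We settle both questions.

Gan et al. [7] gave a polynomial-time algorithm for envy-free house allocation, where each agent gets exactly one resource. Aigner-Horev and Segal-Halevi [1] studied the related envy-free matchings. We use the algorithm of [7] as a subroutine, and our Lemma 1 adds a counting argument to its deletion procedure. Our algorithm for $\{1,2\}$ starts from the bundle-size observation of [5] and uses a matching decomposition similar to that of [1].

Our reductions use auxiliary agents whose envy forbids certain combinations of resources. This idea appears in the observers and guards of [5] and in the hardness proof of Hosseini et al. [9] for binary utilities. With positive values there is a further difficulty, because a reduction must also exclude all envy-free allocations with smaller bundles than intended.

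Classifications by value set are known for welfare maximization without envy constraints. Akrami et al. [2] showed that maximizing Nash welfare with two positive values is tractable for integer and half-integer ratios and NP-hard otherwise. Fitzsimmons et al. [6] proved hardness of maximizing Nash and egalitarian welfare for every three non-negative values. Vu et al. [11] gave a polynomial-time algorithm for egalitarian welfare with values $\{2,q\}$ for odd $q\ge 3$. The boundary for our problem is different: most integer ratios are hard, and some triples are easy.

### 1.2 Contributions and Outline

Fix a set $V$ of non-negative integers $v_1<\dots<v_d$. Table 1 summarizes the complexity of the problem with utility values from $V$. Section 2 contains the definitions and basic tools.

**Table 1.** The classification. Entries marked † are stated in [5]. In the middle result column, FPT refers to the parameter $t$, and NP-completeness holds for every fixed $t\ge1$. The case $d=1$ is trivial.

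| Value set | all four measures, $t=1$ | usw and size | mcar, fixed $t\ge2$ |
|---|---|---|---|
| $d=2$, $v_1=0$ | P† | FPT† | NP-c |
| $d=2$, $v_1>0$, $v_2/v_1\notin\{3,4,5,\dots\}$ | P | FPT | NP-c |
| $d=2$, $v_1>0$, $v_2/v_1\in\{3,4,5,\dots\}$ | NP-c | NP-c | NP-c |
| $d\ge3$, $v_1=0$ | NP-c† | NP-c† | NP-c† |
| $d\ge3$, $v_1>0$, (1) holds | P | FPT | NP-c |
| $d\ge3$, $v_1>0$, (1) fails | NP-c | NP-c | NP-c |

In Section 3, we show that the smallest-bundle variant is NP-complete for binary utilities and every fixed $t\ge2$. Hence it is not FPT in $t$ unless P = NP. In Section 4, we treat two positive values with $t=1$. For example, $\{1,2\}$ and $\{2,7\}$ are tractable, whereas $\{1,3\}$ is hard.

In Section 5, we show that for $d\ge3$ and $t=1$ the problem is polynomial-time solvable if

$$(d-1)v_d<d\,v_1\quad\text{and}\quad(d-1)(v_i-v_1)<v_{i+1}-v_1\ \text{ for all } i<d,\tag{1}$$

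and NP-complete otherwise. For three values, (1) reads $2v_3<3v_1$ and $2v_2<v_1+v_3$. Thus $\{7,8,10\}$ is tractable, whereas $\{7,8,9\}$, $\{6,7,9\}$, and $\{1,2,3\}$ are hard.

Section 6 combines these results into our main theorem, Theorem 6, which also covers larger thresholds for all measures except egalitarian welfare.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Throughout, $V=\{v_1<\dots<v_d\}$ is a fixed non-empty set of non-negative integers. An instance has a set $\mathcal A$ of $n\ge1$ agents and a set $\mathcal R$ of $m$ resources. Agent $a$ has a utility function $u_a:\mathcal R\to V$, extended additively to sets.

An *allocation* $\pi$ gives the agents pairwise disjoint bundles $\pi(a)\subseteq\mathcal R$, which need not cover $\mathcal R$. It is *envy-free* if $u_a(\pi(a))\ge u_a(\pi(a'))$ for all agents $a,a'$. The four efficiency measures are

$$\mathrm{usw}(\pi)=\sum_a u_a(\pi(a)),\qquad \mathrm{esw}(\pi)=\min_a u_a(\pi(a)),$$

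$$\mathrm{size}(\pi)=\sum_a|\pi(a)|,\qquad \mathrm{mcar}(\pi)=\min_a|\pi(a)|.$$

For each such measure $\mathcal E$, we study the following problem.

> **$\mathcal E$-EF-PA$(V)$**
>
> **Input:** Agents, resources, utility functions with values in $V$, and a positive integer $t$.
>
> **Question:** Does some envy-free allocation $\pi$ satisfy $\mathcal E(\pi)\ge t$?

The problem lies in NP. Hardness for $V$ carries over to every superset of $V$, and it is hardness in the strong sense because $V$ is fixed.

We call a non-empty envy-free allocation a *solution*. If $v_1>0$, then a solution gives every agent a non-empty bundle. So for $v_1>0$ and $t=1$, all four problems ask whether a solution exists. An *assignment* is an allocation in which every bundle has exactly one resource.

We use two known results.

**Theorem 1** ([5, Theorems 2 and 4–7]). *For each of the four measures and $t=1$, $\mathcal E$-EF-PA$(\{0,1\})$ is solvable in polynomial time, and $\mathcal E$-EF-PA$(\{0,v,u\})$ is NP-hard for all integers $0<v<u$. For $\mathcal E\in\{\mathrm{usw},\mathrm{size}\}$, $\mathcal E$-EF-PA$(\{0,1\})$ is FPT in $t$.*

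By scaling, the algorithms apply to every set $\{0,v\}$. (In the proof of [5, Lemma 6], the constant $k_2$ should be read as $\lceil 2u/v\rceil$. This matters only when $v$ divides $2u$.)

**Theorem 2** ([7, Theorem 2.2]). *Given the agents' rankings of the resources, with ties allowed, one can find an envy-free assignment or determine that none exists in polynomial time.*

The next lemma shows that an instance without an envy-free assignment has few resources per agent.

**Lemma 1.** *If $m\ge dn$, then an envy-free assignment exists.*

*Proof.* Start with $\mathcal R'=\mathcal R$ and repeat the following step while $\mathcal R'\neq\emptyset$. Join every agent to its most valuable resources in $\mathcal R'$. If a matching saturates the agents, then it is an envy-free assignment, and we stop. Otherwise, Hall's theorem gives a set $Z$ of agents with fewer than $|Z|$ neighbors. Delete these neighbors from $\mathcal R'$. There is at least one of them, so the process terminates.

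Whenever an agent belongs to $Z$, one value disappears from its utility function on $\mathcal R'$. Each agent therefore belongs to $Z$ at most $d$ times, and fewer than $dn$ resources are deleted in total. Hence $\mathcal R'$ never becomes empty, and the process finds an assignment. ∎

We now identify when a solution can be shrunk to an assignment. For an integer $k\ge0$, consider the conditions

$$k\,v_d<(k+1)\,v_1,\tag{$A_k$}$$

$$k\,(v_i-v_1)<v_{i+1}-v_1\quad\text{for all } i\in[d-1].\tag{$B_k$}$$

We call $V$ *$k$-separated* if both hold. Thus (1) says that $V$ is $(d-1)$-separated. Each condition remains true when $k$ decreases. Condition $(B_1)$ always holds, and $(A_0)$ says that $v_1>0$.

**Lemma 2.** *Let $v_1>0$ and let $\pi$ be a solution. An envy-free assignment exists in each of the following cases.*

1. *Every agent holds a resource that it values most among all allocated resources.*
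2. *All bundles have size $k$, and $(B_k)$ holds.*
3. *$\mathrm{mcar}(\pi)\le k$, and $V$ is $k$-separated.*

*Proof.* In case 1, let every agent keep only such a resource.

In case 2, suppose that an agent values its best own resource at $v_i$ and some allocated resource at $v_{i+1}$ or more. It values the bundle containing the latter at least at $v_{i+1}+(k-1)v_1$. By $(B_k)$ this exceeds $kv_i$, which contradicts envy-freeness. So case 1 applies.

In case 3, let $s=\mathrm{mcar}(\pi)$, so that $1\le s\le k$. By $(A_s)$, an agent with $s$ resources would envy any larger bundle. Hence all bundles have size $s$, and case 2 applies with $s$ in place of $k$. ∎

## 3 Binary Utilities

We first prove hardness when all bundles must have the same fixed size. Only the distinction between a low and a high value matters here, so the construction works for binary utilities and for any other two values. It leaves room for some additional agents, called guests, which we need in Section 5.

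We reduce from the NP-hard problem Exact Cover by 3-Sets (X3C) [8]. Its input is a set $U$ and a family $\mathcal F$ of three-element subsets of $U$. The question is whether some subfamily partitions $U$.

Given $(U,\mathcal F)$, integers $b\ge2$ and $h\ge0$, and values $x<y$, the *core* has

$$N=2(3|\mathcal F|+2|U|+h)+1\tag{2}$$

agents and $bN$ resources, defined as follows.

- There are three *set agents* for each $S\in\mathcal F$, two *guards* for each $e\in U$, and $h$ *guests*. The remaining $(N+1)/2$ agents are *observers*. All agents other than guests are *regular*.
- The resources are one *anchor* for each of the $N$ agents, the *elements* of $U$, and $(b-1)N-|U|$ *fillers*.
- Each guest has a *reserved bundle*, consisting of its anchor and $b-1$ fillers. We choose these bundles to be disjoint, which is possible since $N-h\ge|U|$.

A regular agent values the resources it *likes* at $y$ and all others at $x$.

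- An observer likes all anchors.
- A set agent of $S$ likes the three elements of $S$ and the anchors of the three set agents of $S$.
- A guard of $e$ likes $e$ and all anchors except those of the set agents of sets containing $e$.

The guests' utilities are left unspecified. An allocation of the core is *balanced* if every bundle has size $b$. Such an allocation uses all resources of the core.

**Lemma 3.**

1. *If $(U,\mathcal F)$ has an exact cover, then there is a balanced allocation in which every guest gets its reserved bundle and no regular agent is envious.*
2. *If no regular agent is envious in some balanced allocation, then $(U,\mathcal F)$ has an exact cover.*

*Proof.* A regular agent compares bundles of size $b$ by their *score*, the number of resources in them that it likes.

(1) Give every agent its anchor and every guest its reserved bundle. For each set of the cover, give its three elements to its three set agents, one each. Complete all bundles to size $b$ with fillers.

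For an observer, every bundle has score one. For a guard of $e$, its own bundle has score one. No bundle has a higher score, because $e$ lies with an anchor that the guard does not like. A set agent of a chosen set has score two, and no bundle contains more than two non-fillers. A set agent of an unchosen set has score one. The anchors it likes lie in bundles without elements, and every other bundle contains at most one element. So no regular agent is envious.

(2) We make three observations about the given allocation.

1. *Every bundle contains exactly one anchor.* If some bundle contained two, then every observer would need two. This would require at least $N+1$ anchors. So each of the $N$ bundles contains at most one anchor, and all $N$ anchors are allocated.
2. *Every element $e$ lies with the anchor of a set agent of some set $S(e)\ni e$.* One of the two guards of $e$ does not hold $e$ and thus has score at most one. This guard cannot like the anchor that lies with $e$.
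3. *The set agents of $S(e)$ hold all elements of $S(e)$.* For each of them, the bundle containing $e$ has score at least two. Each holds only one anchor, so each holds an element of $S(e)$.

The family $\{S(e):e\in U\}$ covers $U$. Distinct members of this family are disjoint, because their elements are held by different agents. ∎

**Theorem 3.** *If $d\ge2$, then $\mathrm{mcar}$-EF-PA$(V)$ is NP-complete for every fixed $t\ge2$. In particular, this holds for binary utilities and $t=2$.*

*Proof.* Take the core with $b=t$, $h=0$, $x=v_1$, and $y=v_2$. It has $N$ agents and $tN$ resources, so $\mathrm{mcar}(\pi)\ge t$ holds exactly when $\pi$ is balanced. Apply Lemma 3. ∎

## 4 Bivalued Utilities

We now consider $t=1$ and two positive values. The complexity depends on a divisibility condition, with a single exception.

**Theorem 4.** *Let $V=\{v_1,v_2\}$ with $0<v_1<v_2$, and let $t=1$. For each of the four measures, $\mathcal E$-EF-PA$(V)$ is NP-complete if $v_2/v_1$ is an integer of at least three. Otherwise, it is solvable in polynomial time.*

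Lemmas 4 to 6 treat the three cases for the ratio.

### 4.1 Non-integer ratios

**Lemma 4.** *If $d=2$, $v_1>0$, and $v_2/v_1$ is not an integer, then a solution exists if and only if an envy-free assignment exists.*

*Proof.* An envy-free assignment is a solution. Conversely, let $\pi$ be a solution. By Lemma 1, we may assume $m<2n$. Then some agent holds a single resource and has utility at most $v_2$. So every bundle has at most $v_2/v_1$ resources, and the inequality is strict because the ratio is not an integer.

An agent that values all its own resources at $v_1$ therefore has utility less than $v_2$. By envy-freeness, it values no allocated resource at $v_2$. Hence Lemma 2(1) applies. ∎

### 4.2 Ratio two

The example in the introduction shows that assignments do not suffice for ratio two. Here we must decide which agents get one resource and which get two. A counting condition is necessary for such a choice to work. We show that the best choice for this condition also removes all envy among the agents with two resources.

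**Lemma 5.** *If $V=\{v,2v\}$ with $v>0$, then one can find a solution or determine that none exists in polynomial time.*

*Proof.* Scale the values to $1$ and $2$. By Theorem 2, we may assume that no envy-free assignment exists. Lemma 1 then gives $m<2n$.

An agent *likes* a resource if it values it at $2$. Consider the bipartite graph joining agents to the resources they like, and let $\Gamma(S)$ be the neighborhood of a set $S$ of agents. Using Kőnig's theorem, compute a matching $M$ and a vertex cover $X_1\cup Y_0$ of the same size, where $X_1\subseteq\mathcal A$ and $Y_0\subseteq\mathcal R$. Put $X_0=\mathcal A\setminus X_1$ and $Y_1=\mathcal R\setminus Y_0$.

We have $\Gamma(X_0)\subseteq Y_0$. Every vertex of the cover is matched, and every edge of $M$ contains exactly one such vertex. So $M$ matches $X_1$ into $Y_1$, and it matches $Y_0$ onto some set $X_0'\subseteq X_0$.

For $T\subseteq X_1$, define

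$$g(T)=2|T|-|\Gamma(T)\cap Y_1|.$$

We compute a maximizer $T^*$ of $g$ by a minimum cut. Use arcs of capacity $2$ from a source to the agents in $X_1$, arcs of infinite capacity from these agents to the resources they like in $Y_1$, and arcs of capacity $1$ from $Y_1$ to a sink. The cheapest cut whose source side contains exactly the agents $T$ has capacity $2|X_1|-g(T)$.

We claim that a solution exists if and only if

$$|Y_0|+g(T^*)\ge2n-m.\tag{3}$$

$(\Longrightarrow)$ Consider a solution. As $m<2n$, some bundle is a singleton, so all bundles have size one or two. Some bundle has size two, because the solution is not an assignment.

Let $S$ be the set of agents with singletons. Each of them must have utility exactly $2$. It therefore likes its own resource and likes no resource in a bundle of size two. This gives $2(n-|S|)\le m-|\Gamma(S)|$.

Put $z=|\Gamma(S)\cap Y_0|$. The agents in $S\cap X_0$ hold distinct resources of $\Gamma(S)\cap Y_0$, so $|S\cap X_0|\le z\le|Y_0|$. Since $\Gamma(X_0)\subseteq Y_0$, we obtain

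$$2n-m\le2|S|-|\Gamma(S)|=2|S\cap X_0|-z+g(S\cap X_1)\le|Y_0|+g(T^*).$$

$(\Longleftarrow)$ Put $S^*=X_0'\cup T^*$ and $W=Y_1\setminus\Gamma(T^*)$. By (3),

$$|W|=m-|Y_0|-2|T^*|+g(T^*)\ge2(n-|S^*|).\tag{4}$$

Give each agent of $S^*$ its partner in $M$. These resources lie outside $W$. For every $T\subseteq X_1\setminus T^*$, the choice of $T^*$ gives

$$0\ge g(T^*\cup T)-g(T^*)=2|T|-|\Gamma(T)\cap W|.$$

By Hall's theorem, applied to two copies of each agent, we can give every agent of $X_1\setminus T^*$ two resources of $W$ that it likes. Finally, give every agent of $X_0\setminus X_0'$ two unused resources of $W$. There are enough by (4).

Every bundle has size one or two, and all bundles of size two lie in $W$. The agents of $X_1\setminus T^*$ have utility $4$ and envy nobody. Every other agent likes nothing in $W$. It thus values every bundle at most at $2$, and its own utility is $2$. So we have constructed a solution in polynomial time. ∎

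### 4.3 Larger integer ratios

For larger integer ratios, some agents need at least three low-valued resources. An agent with two high-valued resources can envy such a bundle, and this lets us encode conflicts between resources. We state the reduction for general $d$ because Section 5 uses it too.

**Lemma 6.** *Let $v_1>0$. Suppose that $x,y\in V$ and $s=\lceil y/x\rceil$ satisfy $s\ge3$ and $sv_1\le v_d$. Then deciding whether a solution exists is NP-hard.*

*Proof.* For every fixed $s\ge3$, it is NP-hard to decide whether a graph with $sq$ vertices can be partitioned into $q$ cliques of size $s$ [10]. Given such a graph, let $\mathcal Q$ consist of all one-element vertex sets and all pairs of non-adjacent vertices. Put $K=sq+2|\mathcal Q|$ and $D=K+1$. We construct the following instance.

- The resources are the $sq$ vertices, a set $Z$ of $2|\mathcal Q|$ *pool resources*, and $D$ *block resources*.
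- There are $D$ *block agents*. They value block resources at $v_d$ and all others at $v_1$.
- There are $q$ *collectors*. They value block resources at $y$ and all others at $x$.
- For each $Q\in\mathcal Q$ there is a *watcher*. It values the resources of $Z\cup Q$ at $y$ and all others at $x$.

We show that the graph has a clique partition if and only if this instance has a solution.

$(\Longrightarrow)$ Give each block agent one block resource, each collector one clique, and each watcher two pool resources. Block agents are not envious because $v_d\ge sv_1$. Collectors are not envious because $sx\ge y$ and $s\ge 3$. The watcher of $Q$ has utility $2y$, so it envies no bundle of size at most two. A clique contains at most one vertex of $Q$, so the watcher values it at most at $y+(s-1)x<2y$.

$(\Longleftarrow)$ A solution has the following properties.

1. *Some block resource is allocated, and every bundle containing one is a singleton.* The first claim holds because there are only $K<n$ other resources. Since $m<2D$, some block agent holds a singleton and has utility at most $v_d$. This gives the second claim.
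2. *At least $q$ block agents or collectors hold $s$ or more non-block resources each.* At least $q$ of these $D+q$ agents hold no block resource. To avoid envy, such a block agent needs at least $v_d/v_1\ge s$ resources, and such a collector needs at least $\lceil y/x\rceil=s$. Fix $q$ of their bundles and call them *large*.
3. *Every watcher holds at least two non-block resources.* Otherwise, by observation 1, the watcher of some $Q$ holds a singleton and has utility at most $y$. Then no large bundle meets $Z\cup Q$. The large bundles thus consist of vertices outside $Q$, but there are fewer than $sq$ of those.
4. *Every large bundle has exactly $s$ resources, and every watcher has exactly two.* Observations 2 and 3 account for all $K$ non-block resources, and by observation 1 these bundles contain no block resource.

The watcher of $Q$ now has utility at most $2y<2y+(s-2)x$. So no large bundle contains two resources of $Z\cup Q$.

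Every non-block resource lies in $Z\cup Q$ for some $Q\in\mathcal Q$. Hence a large bundle contains no pool resource, since that resource and any second one would lie in a common set $Z\cup Q$. A large bundle also contains no pair of non-adjacent vertices. The large bundles are therefore $q$ disjoint cliques of size $s$. ∎

The algorithms of Theorem 4 follow from Lemma 4 together with Theorem 2, and from Lemma 5. Its hardness claim is Lemma 6 with $x=v_1$ and $y=v_2$.

## 5 Ternary and Richer Utilities

With three or more positive values, the inequalities that let us shrink every solution to an assignment also mark the boundary of tractability.

**Theorem 5.** *Let $d\ge3$ and $t=1$. For each of the four measures, $\mathcal E$-EF-PA$(V)$ is solvable in polynomial time if $V$ is $(d-1)$-separated. Otherwise, it is NP-complete.*

For hardness, we take the smallest $k$ for which $V$ is not $k$-separated and distinguish which condition fails. Lemmas 7 and 8 both add many agents and resources to the core of Section 3 so that no envy-free assignment exists. Lemma 2 then bounds the bundle sizes from below, and the number of resources makes these bounds tight.

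If $(B_k)$ fails, then $k$ resources of value $v_i$ can compensate an agent for a resource of value $v_{i+1}$ in another bundle. No such compensation is possible in an assignment.

**Lemma 7.** *Let $v_1>0$ and $2\le k\le d-1$. If $V$ is $(k-1)$-separated and violates $(B_k)$, then deciding whether a solution exists is NP-hard.*

*Proof.* Choose $i\in[d-1]$ with

$$kv_i\ge v_{i+1}+(k-1)v_1.\tag{5}$$

Given an X3C instance, take the core with $b=h=k$, $x=v_1$, and $y=v_2$. It has $N$ agents and $kN$ resources. Put $D=kNv_d+1$ and extend the core as follows.

- Add *layers* $L_1,\dots,L_k$, each consisting of $D$ new resources.
- Add $D$ *block agents*. They value the resources of $L_j$ at $v_{j+1}$ and all core resources at $v_1$.
- For $j\in[k]$, guest $j$ values the resources of $L_j$ at $v_{i+1}$, those of its reserved bundle at $v_i$, and all others at $v_1$.
- Regular core agents value all layer resources at $v_1$.

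The instance has $n=N+D$ agents and $m=kn$ resources. We show that an exact cover exists if and only if the instance has a solution.

$(\Longrightarrow)$ Allocate the core as in Lemma 3(1), and give each block agent one resource from each layer. Block agents value all block agents' bundles equally, and they value each core bundle at only $kv_1$. Regular core agents envy no core agent, and they value a block agent's bundle at only $kv_1$. A guest has utility $kv_i$. It values other core bundles at $kv_1$ and block agents' bundles at $v_{i+1}+(k-1)v_1$. By (5), it is not envious.

$(\Longleftarrow)$ Let $\pi$ be a solution.

1. *The instance has no envy-free assignment.* Suppose it has one. Since $kN<n$, the assignment uses a layer resource. Let $j$ be the largest index of a layer that it uses. All block agents and guest $j$ strictly prefer the resources of $L_j$ to every other assigned resource. So these $D+1$ agents all hold a resource of $L_j$, which contradicts $|L_j|=D$.
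2. *Every bundle of $\pi$ has size $k$, and all resources are allocated.* Observation 1 and Lemma 2(3) give $\mathrm{mcar}(\pi)\ge k$, and we have $m=kn$.
3. *No core agent holds a layer resource.* Suppose that the core agents hold $z$ layer resources, where $z\le kN$. Then the block agents hold all other layer resources and exactly $z$ core resources. Their total utility is $D(v_2+\dots+v_{k+1})-\Delta$, where $z\le\Delta\le zv_d<D$. They share one utility function and do not envy each other, so they all have the same integer utility. Hence $D$ divides $\Delta$, which forces $\Delta=0$ and $z=0$.

Thus $\pi$ restricts to a balanced envy-free allocation of the core. Lemma 3(2) gives an exact cover. ∎

If $(A_k)$ fails, then bundles of sizes $k$ and $k+1$ can coexist. We give the larger bundles to the core agents. A block agent may then need all its $k$ resources to have value $v_d$, so the previous construction no longer works. Instead, we arrange the block agents in a chain of groups, each of which also desires resources intended for the next group.

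**Lemma 8.** *Let $v_1>0$ and $1\le k\le d-1$. Suppose that $(A_{k-1})$ and $(B_k)$ hold, that $(A_k)$ fails, and that some $x<y$ in $V$ satisfy $ky<(k+1)x$. Then deciding whether a solution exists is NP-hard.*

*Proof.* Given an X3C instance $(U,\mathcal F)$, take the core with values $x,y$, bundle size $b=k+1$, and $h=(2k-1)D$ guests. Here $D$ is the smallest positive integer for which the number $N$ in (2) satisfies

$$D^2>(k+1)N.\tag{6}$$

Since $k$ is fixed and $N$ is linear in $D$, $|U|$, and $|\mathcal F|$, the number $D$ is polynomially bounded. Extend the core as follows.

- Add layers $L_1,\dots,L_{kD}$, each consisting of $D$ new resources.
- Add $D$ *groups*, each consisting of $D$ block agents. The *own layers* of group $j$ are $L_{k(j-1)+1},\dots,L_{kj}$.
- Agents of group $j$ value the resources of their own layers at $v_d$. If $j<D$, they value those of $L_{kj+p}$ at $v_{d-p}$ for each $p\in[k-1]$. They value all other resources at $v_1$. Note that $v_{d-p}>v_1$, since $k\le d-1$.
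- Attach $D+1$ guests to each of the first $k-1$ layers and one guest to each remaining layer, using each of the $(2k-1)D$ guests once. A guest values the resources of its layer at $y$ and all others at $x$.
- Regular core agents value all layer resources at $x$.

The instance has $n=D^2+N$ agents and $m=kD^2+(k+1)N$ resources. Every core agent uses only the values $x$ and $y$. We show that an exact cover exists if and only if the instance has a solution.

$(\Longrightarrow)$ Allocate the core as in Lemma 3(1), and give each block agent one resource from each own layer of its group. A block agent has utility $kv_d$, so it envies no block agent. It values a core bundle at $(k+1)v_1$, which is at most $kv_d$ because $(A_k)$ fails.

A core agent has utility at least $(k+1)x>ky$, so it envies no block agent. Guests value all core bundles equally, and regular agents envy no core agent by Lemma 3(1).

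$(\Longleftarrow)$ Let $\pi$ be a solution.

1. *The instance has no envy-free assignment.* Suppose it has one. By (6), the assignment uses a layer resource. Let $\ell$ be the smallest index of a layer that it uses. Every guest attached to $L_\ell$ must hold a resource of $L_\ell$. This is impossible for $\ell\le k-1$. Otherwise, write $\ell=kj+p$ with $j\in[D]$ and $0\le p\le k-1$. Group $j$ values the resources of $L_\ell$ at $v_{d-p}$, and it values those of later layers and of the core strictly less. So its $D$ agents must also hold resources of $L_\ell$. Together with the guest, this contradicts $|L_\ell|=D$.
2. *Every bundle of $\pi$ has at least $k$ resources, and some bundle has at least $k+1$.* The set $V$ is $(k-1)$-separated, so the first claim follows from observation 1 and Lemma 2(3). The second then follows from Lemma 2(2).
3. *Every core agent holds exactly $k+1$ resources, and every block agent holds exactly $k$.* A core agent values a largest bundle at least at $(k+1)x>ky$, so it needs at least $k+1$ resources. These lower bounds add up to $m$, so all are attained.
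4. *No block agent holds a core resource.* Otherwise, its utility is at most $(k-1)v_d+v_1$. By $(A_{k-1})$ this is less than $(k+1)v_1$, so it envies the core agents.

The block agents therefore hold all $kD^2$ layer resources, and $\pi$ restricts to a balanced envy-free allocation of the core. Lemma 3(2) gives an exact cover. ∎

It remains to check that the reductions cover every value set that is not $(d-1)$-separated.

*Proof of Theorem 5.* Suppose first that $V$ is $(d-1)$-separated, which implies $v_1>0$. We claim that every instance with a solution $\pi$ has an envy-free assignment. If $m\ge dn$, this is Lemma 1. Otherwise $\mathrm{mcar}(\pi)\le d-1$, and Lemma 2(3) applies. So Theorem 2 solves the problem.

Now suppose that $V$ is not $(d-1)$-separated. If $v_1=0$, hardness follows from Theorem 1. Let $v_1>0$, so that $V$ is $0$-separated. Take the smallest $k\in[d-1]$ for which $V$ is not $k$-separated.

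If $(B_k)$ fails, then $k\ge2$ and Lemma 7 applies. Otherwise, $(A_{k-1})$ and $(B_k)$ hold, and $(A_k)$ fails. Three cases remain.

*Case 1: $k\ge2$.* Condition $(A_1)$ gives $v_3-v_1<v_1$. Condition $(B_k)$ with $i=2$ then gives $k(v_2-v_1)<v_1$, that is, $kv_2<(k+1)v_1$. Lemma 8 applies with $(x,y)=(v_1,v_2)$.

*Case 2: $k=1$, and $v_2<2v_1$ or $v_3<2v_2$.* Lemma 8 applies with $(x,y)=(v_1,v_2)$ or $(x,y)=(v_2,v_3)$, respectively.

*Case 3: $k=1$, $v_2\ge2v_1$, and $v_3\ge2v_2$.* We apply Lemma 6. Each of the following choices has $s=\lceil y/x\rceil\ge3$ and $sv_1\le v_3\le v_d$.

- If $v_2>2v_1$, take $(x,y)=(v_1,v_2)$. Then $sv_1<v_2+v_1<v_3$.
- If $v_2=2v_1$ and $v_3>2v_2$, take $(x,y)=(v_2,v_3)$. Then $sv_1<v_3/2+v_1<v_3$.
- If $v_2=2v_1$ and $v_3=2v_2$, take $(x,y)=(v_1,v_3)$. Then $s=4$ and $sv_1=v_3$. ∎

## 6 The Dichotomy and Larger Thresholds

Call $V$ *easy* if one of the following holds, and *hard* otherwise:

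- $d=1$;
- $d=2$ and $v_2\notin\{3v_1,4v_1,5v_1,\dots\}$, which includes the case $v_1=0$;
- $d\ge3$ and (1) holds.

**Theorem 6.** *Let $V$ be a fixed non-empty finite set of non-negative integers.*

1. *For each of the four measures and $t=1$, $\mathcal E$-EF-PA$(V)$ is solvable in polynomial time if $V$ is easy, and NP-complete if $V$ is hard.*
2. *For $\mathcal E\in\{\mathrm{usw},\mathrm{size}\}$, the problem is FPT in $t$ if $V$ is easy, and NP-complete for every fixed $t\ge1$ if $V$ is hard.*
3. *For $\mathcal E=\mathrm{mcar}$ and every fixed $t\ge2$, the problem is solvable in polynomial time if $d=1$, and NP-complete otherwise.*

*Proof.* The case $d=1$ is immediate for all thresholds. If the only value is positive, it is optimal to give every agent $\lfloor m/n\rfloor$ resources. If it is zero, every allocation is envy-free and has welfare zero. For $d\ge2$, part 1 follows from Theorems 1, 4, and 5, and part 3 is Theorem 3. We prove part 2.

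*Suppose $v_1>0$.* When $n\ge t$, every solution meets the threshold, so the question is the same as for $t=1$. The reductions of Lemmas 6 to 8 create at least as many agents as their input has vertices or elements. For fixed $t$, inputs with fewer than $t$ vertices or elements can be solved directly. This proves the hardness claim.

For easy $V$, it remains to handle $n<t$, which we do as in [5]. Group the resources into at most $d^n$ classes according to their vectors of values. If some class has at least $nt$ resources, give $t$ of them to each agent. This allocation is envy-free and meets the threshold. Otherwise $m<d^tt^2$, and we try all allocations.

*Suppose $v_1=0$.* For $d=2$, use Theorem 1. For $d\ge3$, we reduce from threshold one. Given an instance $\mathcal I$, take $t$ disjoint copies, and let agents value the resources of other copies at zero. An envy-free allocation of $\mathcal I$ with $\mathcal E\ge1$, used in every copy, is envy-free and has $\mathcal E\ge t$.

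Conversely, consider an envy-free allocation of the union with $\mathcal E\ge t$. If some agent has positive utility, restrict the allocation to the agents and resources of that agent's copy. This does not change how these agents value each other's bundles. The result is an envy-free allocation of $\mathcal I$ with positive utilitarian welfare and size. If no agent has positive utility, then $\mathcal E=\mathrm{size}$, and every allocated resource is worth zero to all agents. Allocating one such resource alone is envy-free in $\mathcal I$. ∎

## 7 Conclusions

We classified the complexity of envy-free partial allocation with threshold one for every fixed finite set of non-negative integer values. For positive values, tractability has two sources. Either every solution implies an envy-free house allocation, or the values are $\{v,2v\}$ and matchings and a minimum cut suffice. All other sets of positive values give NP-complete problems.

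For utilitarian welfare, size, and min-cardinality, the classification covers every fixed threshold. We have not classified egalitarian welfare for thresholds above one. It would also be interesting to find the corresponding boundary for chores and mixed resources.
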